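\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sH}{\mathscr{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
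\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\subspan}{span}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\GL}{\mathrm{GL}}

\title{An Algebraic Approach to Overcomplete General Joint Block Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general joint block diagonalization problem asks for a factorization $A_i=VD_iV^T$ of real $n\times n$ matrices $A_1,\dots,A_m$ in which $V$ is nonsingular and the $D_i$ are block diagonal with as many blocks as possible. Cai and Liu characterized the existence and uniqueness of its solutions through the equations $A_iZ=Z^TA_i$. We show that their theory is level $p=0$ of a hierarchy which admits mixing matrices with more columns than rows, as well as factorizations $A_i=UD_iV^T$ of rectangular matrices. For every nonzero matrix set and every $0\le p\le m/2-1$, the exact decompositions on which the ranks of the level-$p$ Koszul flattenings add up are the complete systems of orthogonal idempotents in a space defined by linear equations. Among these decompositions, one with the most terms is unique if and only if a dimension identity holds. In that case it is obtained from one linear system and one eigenvalue decomposition. For generic blocks of order at most $d$ and generic $V\in\R^{n\times N}$, the hierarchy certifies uniqueness among all decompositions with the same block sizes, and recovers the terms in polynomial time in exact arithmetic, whenever
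\[
N\le \frac{(1-\epsilon)\,n}{1-4^{-d}\binom{2d}{d}} .
\]
Here $d$ and $\epsilon$ are fixed, $m$ is at least a constant of order $d^2/\epsilon$, and $n$ is large in terms of $d$ and $\epsilon$.
\end{abstract}

\noindent\textbf{Key words.} joint block diagonalization, block term decomposition, overcomplete mixture, Koszul flattening, uniqueness

\section{Introduction}\label{sec:intro}

Joint block diagonalization splits a set of matrices into simpler sets that live on different subspaces. In tensor language it is a block term decomposition (BTD) into terms of multilinear rank $(L,M,\cdot)$ \cite{dl08}. It is also the algebraic step in independent subspace analysis \cite{cardoso}, where the rows of the mixing matrix stand for sensors and its columns for sources. The existing algebraic theory allows no more sources than sensors, and the purpose of this paper is to relax that restriction. We first recall the classical problem and then formulate its extension.

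A \emph{matrix set} is an ordered tuple $\cA=(A_1,\dots,A_m)$ of real matrices of the same size. Sums, transposes and products such as $U\cA V^T$ are formed member by member.

\medskip
\noindent\textbf{The \textsc{gjbd} problem.}\quad
Given a set $\cA$ of $n\times n$ matrices, find a nonsingular $W$ such that
\begin{equation}\label{eq:jbd}
W^TA_iW=\diag\big(D_i^{(1)},\dots,D_i^{(t)}\big),\qquad i=1,\dots,m,
\end{equation}
with block sizes independent of $i$ and with $t$ as large as possible.
\medskip

Two solutions are equivalent if they differ by a nonsingular block diagonal factor on the right and a permutation of the blocks. Cai and Liu \cite{cailiu} solved this problem by means of the space
\begin{equation}\label{eq:na}
\sN(\cA)=\{Z\in\R^{n\times n}\mid A_iZ=Z^TA_i,\ i=1,\dots,m\}.
\end{equation}
Replacing each $A_i$ by the two matrices $A_i\pm A_i^T$ changes neither the solutions nor $\sN(\cA)$. So one may assume that $m\ge2$ and that each $A_i$ is symmetric or skew-symmetric. Write $\cD_j=(D_i^{(j)})_{i=1}^m$. Under this normalization, \cite[Theorem~2.5]{cailiu} states that all solutions are equivalent if and only if $\dim\sN(\cA)=\sum_j\dim\sN(\cD_j)$, and if and only if for all $j\ne k$ the system
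\begin{equation}\label{eq:syl}
D_i^{(j)}X=Y^TD_i^{(k)},\qquad i=1,\dots,m,
\end{equation}
has only the solution $X=0$, $Y=0$.

To describe rectangular mixing matrices it is convenient to work with the terms of a decomposition instead of $W$.

\begin{definition}\label{def:type}
We consider two \emph{types} of matrix sets. The \emph{general type} consists of all sets of $m$ matrices of a given size. For fixed signs $\sigma_1,\dots,\sigma_m\in\{\pm1\}$, the \emph{signed type} consists of the sets of square matrices with $A_i^T=\sigma_iA_i$. A \emph{decomposition} of a set $\cA$ of a given type is a representation
\begin{equation}\label{eq:dec}
\cA=\cT_1+\dots+\cT_t
\end{equation}
by nonzero sets of the same type. Two decompositions are \emph{equivalent} if they have the same terms up to order.
\end{definition}

Let the columns of $U_j$ be a basis of the span of all columns of the members of $\cT_j$, and choose $V_j$ in the same way for the rows. For the signed type take $U_j=V_j$. Then
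\begin{equation}\label{eq:terms}
\cT_j=U_j\cD_jV_j^T,\qquad A_i=U\diag\big(D_i^{(1)},\dots,D_i^{(t)}\big)V^T,
\end{equation}
where $U=[U_1\,\dots\,U_t]$, $V=[V_1\,\dots\,V_t]$, and the \emph{blocks} $\cD_j$ have the type of $\cA$. The decomposition is \emph{overcomplete} if $U$ and $V$ have more columns than rows. Without some condition on $U$ and $V$ the number of terms is unbounded. The condition we impose is expressed by the following matrices, in which $\Lambda^k$ is the $k$th exterior power of $\R^m$ and $e_1,\dots,e_m$ is the standard basis.

\begin{definition}\label{def:koszul}
For a set $\cA$ of $n\times n'$ matrices and $0\le k\le m-1$, the $k$th \emph{Koszul flattening} is the linear map
\[
K_k(\cA):\R^{n'}\otimes\Lambda^k\to\R^n\otimes\Lambda^{k+1},\qquad
x\otimes\omega\mapsto\sum_{i=1}^mA_ix\otimes(e_i\wedge\omega).
\]
Let $p\ge0$ be an integer with $2p+2\le m$, and put $q=m-1-p$. The decomposition \eqref{eq:dec} is \emph{$p$-additive} if
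\[
\rank K_k(\cA)=\sum_{j=1}^t\rank K_k(\cT_j)\qquad\text{for $k=p$ and $k=q$.}
\]
\end{definition}

\noindent\textbf{The level-$p$ \textsc{gjbd} problem.}\quad
Given a nonzero set $\cA$ of general or signed type, find a $p$-additive decomposition of $\cA$ with as many terms as possible.
\medskip

A decomposition is $0$-additive exactly when $U$ and $V$ have full column rank, so level $0$ is the classical problem. Each level admits all decompositions of the lower levels, and overcomplete ones appear from level $1$ on.

The theory of \cite{cailiu} has been developed in several directions. A perturbation analysis is given in \cite{caili}, and tall mixing matrices of full column rank and noisy data are treated in \cite{caipli}. The link between block decompositions and idempotents of the Jordan algebra $\sN(\cA)$ appears in \cite{wilson} and in \cite{fhh}. Uniqueness and computation of the BTD with rectangular factors are studied in \cite{dl08,dved}. As far as we know, the algebraic methods for such terms require at least one of $U$, $V$ to have full column rank. Terms of multilinear rank $(1,L,L)$, whose members are all proportional to a single matrix, can be handled without this assumption \cite{ddl}. The closing section of \cite{cailiu} asks whether the approach of that paper extends to factorizations $A_i=UD_iV^T$ with nonsquare $U$ and $V$.

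For blocks of order one, that is, for the canonical polyadic decomposition, overcomplete algorithms with a bounded number of matrices are recent. Koiran \cite{koiran} reached $4n/3$ generic terms with $m\ge4$. Kothari, Moitra and Wein \cite{kmw} reached $(2-\epsilon)n$ generic terms using the Koszul flattenings of Landsberg and Ottaviani \cite{lo}. Their work is the closest to ours, and we take from it the idea of exploiting additivity of the Koszul rank. Their algorithm searches a subspace for matrices of rank one, a step that is specific to blocks of order one. We replace it by the computation of an endomorphism algebra, in the spirit of the vector space decomposition method of Garg, Kayal and Saha \cite{gks}. Many more rank-one terms can be recovered when $m$ is at least the number of terms \cite{dl06}, which is a different regime from ours. Dimension counts such as those of \cite{bc} prove generic uniqueness of tensor decompositions in wide ranges, but they give neither a test for a given input nor an algorithm.

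This paper makes three contributions.
First, we attach to every nonzero $\cA$ a space $\sN_p(\cA)$, defined by linear equations, and show that its complete systems of orthogonal idempotents are precisely the $p$-additive decompositions (Theorem~\ref{thm:exist}).
Second, we give necessary and sufficient conditions for the equivalence of all solutions at any level (Theorem~\ref{thm:uniq}), and an algorithm which finds the solution when these conditions hold. No genericity is assumed, and the case $p=0$ is the theorem of Cai and Liu. If the members of each block span a space of dimension at most $m-1-p$, the criterion is still the system \eqref{eq:syl}, although the mixing matrix may now be overcomplete.
Third, we determine a range of generic models covered by the hierarchy (Theorem~\ref{thm:generic} and Corollary~\ref{cor:range}). Let $\gamma_d=4^{-d}\binom{2d}{d}$. For blocks of order at most $d$, with $m$ and $n$ large enough in terms of $d$ and $\epsilon$, the mixing matrix may have $(1-\epsilon)n/(1-\gamma_d)$ columns:
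\[
\begin{array}{c|ccccc}
d&1&2&3&4&d\to\infty\\ \hline
1/(1-\gamma_d)&2&8/5&16/11&128/93&1+(1+o(1))/\sqrt{\pi d}
\end{array}
\]
The constant for $d=1$ is that of \cite{kmw}. For $d\ge2$ we know of no earlier polynomial-time method that recovers generic blocks with $(1+c)n$ columns, $c>0$, from a bounded number of matrices.

Section~\ref{sec:exact} treats the existence, equivalence and computation of solutions for arbitrary matrix sets. Section~\ref{sec:over} is devoted to generic overcomplete models. Examples are given in section~\ref{sec:ex} and concluding remarks in section~\ref{sec:concl}.

\medskip
\noindent\textbf{Notation.}
For $I=\{i_1<\dots<i_k\}$ we write $e_I=e_{i_1}\wedge\dots\wedge e_{i_k}$. The map $R_l$ sends $x\otimes\omega$ to $x\otimes(\omega\wedge e_l)$. For $h\in\GL_m(\R)$, the set $h\cdot\cA$ has members $\sum_lh_{il}A_l$, and $\Lambda^kh$ is the map induced by $h$ on $\Lambda^k$. The Moore--Penrose inverse of $K$ is $K^\dagger$. Subspaces are \emph{independent} if their sum is direct. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial in the parameters. The integers $p$ and $q$ are always as in Definition~\ref{def:koszul}, so that $q\ge p+1$.

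\section{On the level-$p$ \textsc{gjbd} problem}\label{sec:exact}

We begin by constructing the space that takes the place of $\sN(\cA)$. We then turn to the existence of solutions, to their equivalence, and to their computation. Throughout, $\cA$ is a nonzero set of $n\times n'$ matrices.

\subsection{Some fundamentals}

The map $\cA\mapsto K_k(\cA)$ is linear and injective. The definition also gives
\begin{align}
K_k(U\cA V^T)&=(U\otimes I)K_k(\cA)(V^T\otimes I),\label{eq:UV}\\
K_k(h\cdot\cA)&=(I\otimes\Lambda^{k+1}h)K_k(\cA)(I\otimes\Lambda^kh)^{-1},\label{eq:h}\\
K_{k+1}(\cA)R_l&=R_lK_k(\cA),\qquad k\le m-2.\label{eq:R}
\end{align}
The ranges of $R_1,\dots,R_m$ span $\R^{n'}\otimes\Lambda^{k+1}$. Hence \eqref{eq:R} implies
\begin{equation}\label{eq:gen}
\range K_{k+1}(\cA)=\sum_{l=1}^mR_l\range K_k(\cA).
\end{equation}
For $\omega\in\Lambda^k$ and $\eta\in\Lambda^{m-k}$, let $\langle x\otimes\omega,y\otimes\eta\rangle$ be $x^Ty$ times the coefficient of $e_1\wedge\dots\wedge e_m$ in $\omega\wedge\eta$. This pairing is nondegenerate, and we denote adjoints with respect to it by $\#$. Moving $e_i$ past $\omega$ shows that
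\begin{equation}\label{eq:dual}
K_k(\cA)^\#=(-1)^kK_{m-1-k}(\cA^T).
\end{equation}

We shall use two elementary facts about a sum $K=\sum_jK_j$ of linear maps. The equality $\rank K=\sum_j\rank K_j$ holds if and only if the ranges of the $K_j$ are independent and the ranges of their adjoints are independent. When it holds, $\range K=\bigoplus_j\range K_j$ and $\ker K=\bigcap_j\ker K_j$.

\begin{lemma}\label{lem:indep}
A decomposition \eqref{eq:dec} is $p$-additive if and only if the ranges of the $K_q(\cT_j)$ are independent and the ranges of the $K_q(\cT_j^T)$ are independent. In that case the rank of $K_k$ is additive for all $p\le k\le q$.
\end{lemma}

\begin{proof}
Necessity follows from additivity for $k=q$ and $k=p$, together with \eqref{eq:dual}.

For sufficiency, suppose that the ranges of the $K_{k+1}(\cT_j)$ are independent, where $k<q$. Let $\sum_jz_j=0$ with $z_j\in\range K_k(\cT_j)$. By \eqref{eq:gen}, $R_lz_j=0$ for all $j$ and $l$. As $k+1<m$, this forces $z_j=0$. Thus independence passes from degree $q$ to all lower degrees, both for the $\cT_j$ and for the $\cT_j^T$. By \eqref{eq:dual}, the rank of $K_k$ is additive whenever $k\le q$ and $m-1-k\le q$.
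\end{proof}

In particular, a $p$-additive decomposition is $(p+1)$-additive if $2p+4\le m$. For $p=0$, the range of $K_{m-1}(\cT_j)$ is $\range U_j\otimes\Lambda^m$. So $0$-additivity means that $U$ and $V$ have full column rank.

The next lemma is a variant of a standard fact of exterior algebra. It says that \eqref{eq:R} characterizes Koszul flattenings.

\begin{lemma}\label{lem:cartan}
Let $\Phi:\R^{n'}\otimes\Lambda^p\to\R^n\otimes\Lambda^{p+1}$ and $\Psi:\R^{n'}\otimes\Lambda^{p+1}\to\R^n\otimes\Lambda^{p+2}$ be linear maps with $\Psi R_l=R_l\Phi$ for all $l$. Then $\Phi=K_p(\cB)$ for some matrix set $\cB$.
\end{lemma}

\begin{proof}
Working entry by entry, we may assume $n=n'=1$. Let $|I|=p$. For $l\in I$ we have $\Phi(e_I)\wedge e_l=\Psi(e_I\wedge e_l)=0$. Hence
\[
\Phi(e_I)=\sum_{i\notin I}b_{i,I}\,e_i\wedge e_I
\]
for some scalars $b_{i,I}$. Now let $J=I\cup\{l\}$ have $p+1$ elements, and let $i\notin J$. The identity $\Psi(e_I\wedge e_l)=\Phi(e_I)\wedge e_l$ shows that $b_{i,I}$ is the coefficient of $e_i\wedge e_J$ in $\Psi(e_J)$. So $b_{i,I}$ takes the same value for all $p$-subsets $I$ of $J$. Any two $p$-subsets avoiding $i$ are joined by a chain of single exchanges that avoid $i$. Therefore $b_{i,I}=b_i$ does not depend on $I$, and $\Phi(\omega)=\sum_ib_ie_i\wedge\omega$.
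\end{proof}

\begin{definition}\label{def:N}
Let $\cX$ be a matrix set with $n$ rows and $\cY$ one with $n'$ columns. Denote by $\sH_p(\cX,\cY)$ the space of all sets $\cB$ of $n\times n'$ matrices such that
\begin{equation}\label{eq:H}
\range K_p(\cB)\subset\range K_p(\cX),\qquad \range K_p(\cB^T)\subset\range K_p(\cY^T).
\end{equation}
Put $\sE_p(\cA)=\sH_p(\cA,\cA)$, and let $\sN_p(\cA)$ be the subspace of those $\cB\in\sE_p(\cA)$ that have the type of $\cA$.
\end{definition}

Explicitly, $\sN_p(\cA)$ consists of the sets $\cB$ of the type of $\cA$ that solve the linear equations
\begin{equation}\label{eq:linear}
\big[I-K_p(\cA)K_p(\cA)^\dagger\big]K_p(\cB)=0,\qquad
\big[I-K_p(\cA^T)K_p(\cA^T)^\dagger\big]K_p(\cB^T)=0 .
\end{equation}
By \eqref{eq:gen} and \eqref{eq:dual}, every $\cB\in\sH_p(\cX,\cY)$ satisfies
\begin{equation}\label{eq:window}
\range K_k(\cB)\subset\range K_k(\cX),\qquad \ker K_k(\cY)\subset\ker K_k(\cB),\qquad p\le k\le q.
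\end{equation}
Conversely, the first inclusion for $k=p$ and the second for $k=q$ are together equivalent to \eqref{eq:H}. It follows that for $\cB\in\sE_p(\cA)$ and $p\le k\le q$ there is a unique linear map $Z_k(\cB)$ from $M_k:=\range K_k(\cA)$ to itself with
\begin{equation}\label{eq:Z}
Z_k(\cB)K_k(\cA)=K_k(\cB).
\end{equation}
The map $\cB\mapsto Z_k(\cB)$ is linear and injective, and $Z_k(\cA)=I$. The point of the construction is that these maps are closed under multiplication, with no hypothesis on $\cA$.

\begin{lemma}\label{lem:algebra}
\begin{enumerate}
\item[(a)] For $\cB,\cC\in\sE_p(\cA)$ there is a unique $\cB\circ\cC\in\sE_p(\cA)$ such that $Z_k(\cB\circ\cC)=Z_k(\cB)Z_k(\cC)$ for all $p\le k\le q$. Thus $\sE_p(\cA)$ is an associative algebra with unit $\cA$. For any $G$ with $K_k(\cA)GK_k(\cA)=K_k(\cA)$,
\begin{equation}\label{eq:prod}
K_k(\cB\circ\cC)=K_k(\cB)\,G\,K_k(\cC).
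\end{equation}
\item[(b)] For the signed type, $\cB^*=(\sigma_iB_i^T)_{i=1}^m$ defines an involution of $\sE_p(\cA)$ with $(\cB\circ\cC)^*=\cC^*\circ\cB^*$. Its fixed space is $\sN_p(\cA)$.
\item[(c)] For either type, if $\cB,\cC\in\sN_p(\cA)$, then $\cB\circ\cC\circ\cB$ and all real polynomials in $\cB$ belong to $\sN_p(\cA)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $p\le k<q$, equations \eqref{eq:R} and \eqref{eq:Z} give
\[
R_lZ_k(\cB)K_k(\cA)=K_{k+1}(\cB)R_l=Z_{k+1}(\cB)R_lK_k(\cA).
\]
So $R_lZ_k(\cB)=Z_{k+1}(\cB)R_l$ on $M_k$, and the same holds for $\cC$. Consequently the maps $\Phi_k=Z_k(\cB)Z_k(\cC)K_k(\cA)$ satisfy $\Phi_{k+1}R_l=R_l\Phi_k$. Since $q\ge p+1$, Lemma~\ref{lem:cartan} applies and yields a set $\cB\circ\cC$ with $\Phi_p=K_p(\cB\circ\cC)$. The ranges of the $R_l$ span, so induction on $k$ gives $\Phi_k=K_k(\cB\circ\cC)$ for all $p\le k\le q$. Clearly $\range\Phi_p\subset M_p$ and $\ker K_q(\cA)\subset\ker\Phi_q$. Hence $\cB\circ\cC\in\sE_p(\cA)$. Formula \eqref{eq:prod} holds because $K_k(\cA)G$ is the identity on $M_k$.

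(b) By definition, transposition maps $\sE_p(\cA)$ onto $\sE_p(\cA^T)$. Take adjoints in \eqref{eq:prod} with $k=p$. By \eqref{eq:dual}, the map $G'=(-1)^pG^\#$ satisfies $K_q(\cA^T)G'K_q(\cA^T)=K_q(\cA^T)$, and
\[
K_q\big((\cB\circ\cC)^T\big)=K_q(\cC^T)\,G'\,K_q(\cB^T).
\]
Thus transposition reverses products. By \eqref{eq:h} and \eqref{eq:prod}, the action of $h=\diag(\sigma_1,\dots,\sigma_m)$ is an algebra isomorphism from $\sE_p(\cA^T)$ onto $\sE_p(h\cdot\cA^T)=\sE_p(\cA)$. The composition of these two maps is $\cB\mapsto\cB^*$, and $\cB^*=\cB$ says that $\cB$ is of signed type.

(c) This follows from (a) and (b).
\end{proof}

\subsection{Existence of the solutions}

We say that $\cT_1,\dots,\cT_t$ form a \emph{complete system of orthogonal idempotents} if they are nonzero, sum to $\cA$, and satisfy $\cT_j\circ\cT_k=\delta_{jk}\cT_j$.

\begin{theorem}\label{thm:exist}
The $p$-additive decompositions of $\cA$ are exactly the complete systems of orthogonal idempotents in $\sN_p(\cA)$. A $p$-additive decomposition with $t$ terms exists if and only if, for some $\cB\in\sN_p(\cA)$, the eigenvalues of $Z_p(\cB)$ can be divided into $t$ disjoint nonempty sets, each closed under conjugation. The corresponding spectral projectors are then the maps $Z_p(\cT_j)$ of such a decomposition.
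\end{theorem}

\begin{proof}
Let \eqref{eq:dec} be $p$-additive. Then $M_p=\bigoplus_j\range K_p(\cT_j)$ and $\ker K_q(\cA)\subset\ker K_q(\cT_j)$. Hence $\cT_j\in\sN_p(\cA)$. The maps $Z_p(\cT_j)$ sum to the identity, and the $j$th of them maps into the $j$th summand of $M_p$. So they are the projectors of this direct sum, and $\cT_j\circ\cT_k=\delta_{jk}\cT_j$ by the injectivity of $Z_p$.

Conversely, take a complete system of orthogonal idempotents in $\sN_p(\cA)$. For $k=p,q$, the maps $Z_k(\cT_j)$ are complementary projectors on $M_k$, and $\rank Z_k(\cT_j)=\rank K_k(\cT_j)$. So the ranks add up to $\dim M_k$.

Given a decomposition with $t$ terms, the element $\cB=\sum_jj\,\cT_j$ has the required spectrum. Given $\cB$, the spectral projectors are real polynomials in $Z_p(\cB)$. By Lemma~\ref{lem:algebra}, the same polynomials in $\cB$ form a complete system of orthogonal idempotents in $\sN_p(\cA)$.
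\end{proof}

\subsection{Equivalence of the solutions}

We first express the algebra $\sE_p(\cA)$ in terms of the blocks of a decomposition.

\begin{lemma}\label{lem:peirce}
Let \eqref{eq:dec} be $p$-additive, with factors as in \eqref{eq:terms}. Then
\[
\sE_p(\cA)=\bigoplus_{j,k=1}^t\cT_j\circ\sE_p(\cA)\circ\cT_k,\qquad
\cT_j\circ\sE_p(\cA)\circ\cT_k=U_j\,\sH_p(\cD_j,\cD_k)\,V_k^T,
\]
and $\cT_j\circ\sN_p(\cA)\circ\cT_j=U_j\,\sN_p(\cD_j)\,V_j^T$.
\end{lemma}

\begin{proof}
The direct sum is the Peirce decomposition with respect to the idempotents $\cT_j$. If $\cB=\cT_j\circ\cB\circ\cT_k$, then \eqref{eq:prod} shows that $\cB\in\sH_p(\cT_j,\cT_k)$. Conversely, let $\cB\in\sH_p(\cT_j,\cT_k)$. Then $\cB\in\sE_p(\cA)$, because $\cT_j$ and $\cT_k$ lie in $\sE_p(\cA)$. Moreover, $K_p(\cB)=K_p(\cT_j)X$ and $K_q(\cB)=YK_q(\cT_k)$ for some $X$ and $Y$. Since $\cT_j$ and $\cT_k$ are idempotent, \eqref{eq:prod} gives $\cT_j\circ\cB=\cB=\cB\circ\cT_k$. Thus $\cT_j\circ\sE_p(\cA)\circ\cT_k=\sH_p(\cT_j,\cT_k)$.

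If $\cB\in\sH_p(\cT_j,\cT_k)$ and $y^TU_j=0$, then $K_p(y^T\cB)=(y^T\otimes I)K_p(\cB)=0$, and so $y^T\cB=0$. The same argument applies to $\cB^T$ and $V_k$. Hence $\cB=U_j\cB'V_k^T$ for a unique $\cB'$. As $U_j$ and $V_k$ have full column rank, \eqref{eq:UV} shows that $U_j\cB'V_k^T\in\sH_p(\cT_j,\cT_k)$ if and only if $\cB'\in\sH_p(\cD_j,\cD_k)$. For the last assertion, note that $V_j\cB'V_j^T$ is of signed type if and only if $\cB'$ is.
\end{proof}

For small blocks, the spaces $\sH_p(\cD_j,\cD_k)$ do not depend on the level.

\begin{lemma}\label{lem:small}
Suppose that $p=0$, or that the members of each of $\cD$ and $\cD'$ span a space of dimension at most $q$. Then
\[
\sH_p(\cD,\cD')=\sH_0(\cD,\cD')=\{\cB\mid \cB=\cD X=Y^T\cD'\text{ for some matrices }X,Y\}.
\]
\end{lemma}

\begin{proof}
The second equality is the definition, because $K_0(\cD)$ is the matrix obtained by stacking the $D_i$. The inclusion $\sH_0\subset\sH_p$ follows from \eqref{eq:UV}. By symmetry, it remains to show that $\range K_p(\cB)\subset\range K_p(\cD)$ implies $\cB=\cD X$ for some $X$.

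By \eqref{eq:h}, we may assume that $D_i=0$ for all $i$ in an index set $J$ of size $m-q=p+1$. Fix a vector $x$. For each $p$-subset $I$ of $J$ there is a vector $u=\sum_{I'}u_{I'}\otimes e_{I'}$, depending on $I$, with
\[
\sum_iB_ix\otimes(e_i\wedge e_I)=K_p(\cD)u .
\]
The coefficient of $e_J$ on the right is zero. Taking $I=J\setminus\{i\}$, we obtain $B_ix=0$ for every $i\in J$. Now fix one $I$. For $i\notin J$, the coefficient of $e_i\wedge e_I$ gives $B_ix=D_iu_I$. So $B_ix=D_iu_I$ for all $i$. Letting $x$ run through a basis produces $X$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:uniq}
Let $\cA=\cT_1+\dots+\cT_t$ be a solution to the level-$p$ \textsc{gjbd} problem, with $\cT_j=U_j\cD_jV_j^T$ as in \eqref{eq:terms}. The following are equivalent.
\begin{enumerate}
\item[(1)] Every solution to the level-$p$ problem is equivalent to this one.
\item[(2)] $\dim\sN_p(\cA)=\sum_{j=1}^t\dim\sN_p(\cD_j)$.
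\item[(3)] $\sH_p(\cD_j,\cD_k)=\{0\}$ for all $j\ne k$.
\end{enumerate}
Suppose in addition that $p=0$, or that the members of each $\cD_j$ span a space of dimension at most $m-1-p$. Then $\sN_p(\cD_j)=\sN_0(\cD_j)$, and (1)--(3) are also equivalent to the following.
\begin{enumerate}
\item[(4)] For all $j\ne k$, the system \eqref{eq:syl} has only the zero solution.
\end{enumerate}
\end{theorem}

\begin{proof}
We compare each of (1), (2) and (3) with the statement
\begin{equation}\label{eq:central}
\text{every element of $\sN_p(\cA)$ commutes with $\cT_1,\dots,\cT_t$.}
\end{equation}

$(2)\Leftrightarrow\eqref{eq:central}$.
By Lemmas~\ref{lem:algebra}(c) and \ref{lem:peirce}, the direct sum $\bigoplus_j\cT_j\circ\sN_p(\cA)\circ\cT_j$ is a subspace of $\sN_p(\cA)$ of dimension $\sum_j\dim\sN_p(\cD_j)$. It consists of the elements that commute with all $\cT_j$.

$(3)\Leftrightarrow\eqref{eq:central}$.
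By Lemma~\ref{lem:peirce}, (3) says that $\cT_j\circ\sE_p(\cA)\circ\cT_k=\{0\}$ for $j\ne k$. This implies \eqref{eq:central}, and for the general type the converse is immediate. For the signed type, let $\cC\in\cT_j\circ\sE_p(\cA)\circ\cT_k$ with $j\ne k$. Then $\cC+\cC^*\in\sN_p(\cA)$ and $\cT_j\circ(\cC+\cC^*)\circ\cT_k=\cC$. So \eqref{eq:central} forces $\cC=0$.

$\eqref{eq:central}\Rightarrow(1)$.
Let $\cS\in\sN_p(\cA)$ be idempotent, and put $\cS_j=\cT_j\circ\cS\circ\cT_j$. By \eqref{eq:central}, $\cS=\sum_j\cS_j$, and $\cS_j$ and $\cT_j-\cS_j$ are orthogonal idempotents in $\sN_p(\cA)$. If both were nonzero, substituting them for $\cT_j$ would give a $p$-additive decomposition with $t+1$ terms, by Theorem~\ref{thm:exist}. So $\cS$ is a sum of some of the $\cT_j$. The $t$ terms of any solution are therefore sums over $t$ disjoint nonempty subsets of $\{1,\dots,t\}$, and these subsets must be singletons.

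$(1)\Rightarrow\eqref{eq:central}$.
We use the perturbation argument of \cite{cailiu}. For $\cB\in\sN_p(\cA)$ put $\cB_\delta=\sum_jj\,\cT_j+\delta\cB$. If $\delta\ne0$ is small, the eigenvalues of $Z_p(\cB_\delta)$ lie in the discs of radius $1/3$ about $1,\dots,t$, and each disc contains at least one of them. Theorem~\ref{thm:exist} gives a $p$-additive decomposition with $t$ terms, all of which are polynomials in $\cB_\delta$. By (1), these terms are the $\cT_j$. So the $\cT_j$ commute with $\cB_\delta$, and hence with $\cB$.

Finally, assume the additional hypothesis and apply Lemma~\ref{lem:small}. By the choice of $U_j$ and $V_j$, the members of $\cD_j$ have no common right null vector and no common left null vector. Thus $\cD_jX=Y^T\cD_k$ is the zero set only if $X=0$ and $Y=0$. This proves $(3)\Leftrightarrow(4)$.
\end{proof}

\begin{remark}\label{rem:zero}
Let $\cA$ be of signed type with no common null vector, and let $p=0$. In a $0$-additive decomposition the matrix $V$ is square and nonsingular, and $W=V^{-T}$ satisfies \eqref{eq:jbd}. Every solution of \eqref{eq:jbd} arises in this way, and the two notions of equivalence agree. Moreover, $Z\mapsto\cA Z$ is an isomorphism from $\sN(\cA)$ onto $\sN_0(\cA)$, and likewise for each block. So Theorem~\ref{thm:uniq} with $p=0$ is \cite[Theorem~2.5]{cailiu}. The excluded case is degenerate: if $n\ge2$ and $x$ is a common null vector, then a solution $W$ can be moved to inequivalent solutions $W+xy^T$.
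\end{remark}

Theorem~\ref{thm:uniq} compares $p$-additive decompositions with each other. One further rank condition extends the comparison to all decompositions with the same block sizes.

\begin{corollary}\label{cor:absolute}
Suppose that (1)--(3) of Theorem~\ref{thm:uniq} hold. Suppose also that for $k=p,q$ and every $j$, the rank of $K_k(\cD_j)$ is the largest possible for a set of the size and type of $\cD_j$. Let
\[
\cA=\sum_{j=1}^t\widehat U_j\widehat\cD_j\widehat V_j^T,
\]
where $\widehat\cD_j$ has the size and type of $\cD_j$, and $\widehat U_j=\widehat V_j$ for the signed type. Then the terms of this sum are $\cT_1,\dots,\cT_t$ in some order.
\end{corollary}

\begin{proof}
Write $\widehat\cT_j$ for the new terms. For $k=p,q$,
\[
\rank K_k(\cA)\le\sum_j\rank K_k(\widehat\cT_j)\le\sum_j\rank K_k(\cD_j)=\rank K_k(\cA),
\]
where the second inequality holds term by term. So equality holds throughout. The $\widehat\cT_j$ are therefore nonzero and form a $p$-additive decomposition with $t$ terms, and (1) applies.
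\end{proof}

\subsection{Determining a solution}

Theorem~\ref{thm:exist} suggests Algorithm~\ref{alg}. It needs neither the number of blocks nor their sizes.

\begin{algorithm}
\caption{Level-$p$ \textsc{gjbd}}\label{alg}
\begin{algorithmic}[1]
\Require A nonzero matrix set $\cA$, its type, and a level $p$ with $2p+2\le m$.
\Ensure A $p$-additive decomposition of $\cA$.
\State Compute a basis of $\sN_p(\cA)$ from \eqref{eq:linear}.
\State Form a combination $\cB$ of this basis with independent standard normal coefficients.
\State Compute an orthonormal basis $Q$ of $\range K_p(\cA)$, and set $Z=Q^TK_p(\cB)K_p(\cA)^\dagger Q$.
\State Group the eigenvalues of $Z$ by their real parts, and compute the spectral projector $P_j$ of each group.
\State Read the entries of $\cT_j$ from $K_p(\cT_j)=QP_jQ^TK_p(\cA)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
If all solutions to the level-$p$ \textsc{gjbd} problem are equivalent, then Algorithm~\ref{alg} returns the solution with probability one.
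\end{theorem}

\begin{proof}
The matrix $Z$ represents $Z_p(\cB)$ in the basis $Q$. Let $\cT_1,\dots,\cT_t$ be the solution. By \eqref{eq:central}, the range of each $Z_p(\cT_j)$ is invariant under $Z_p(\cB)$. On this range, $Z_p(\cB)$ has a single real eigenvalue or a single conjugate pair of eigenvalues. Otherwise, for a suitable real polynomial $f$, the element $\cT_j\circ f(\cB)\circ\cT_j$ would be an idempotent different from $0$ and $\cT_j$, and $t$ would not be maximal. The common real part of these eigenvalues is therefore
\[
\varphi_j(\cB)=\frac{\tr\big(Z_p(\cT_j)Z_p(\cB)\big)}{\tr Z_p(\cT_j)}.
\]
The $\varphi_j$ are linear functionals on $\sN_p(\cA)$, and they are distinct because $\varphi_j(\cT_k)=\delta_{jk}$. With probability one the numbers $\varphi_j(\cB)$ are distinct, and then the $P_j$ represent the maps $Z_p(\cT_j)$.
\end{proof}

\begin{remark}\label{rem:cost}
As in \cite{koiran,kmw}, we count exact arithmetic operations and treat an eigenvalue decomposition as a primitive. The cost of Algorithm~\ref{alg} is polynomial in $n$, $n'$, $m$ and $\binom mp$. For fixed $m$ and $n=n'$, the system \eqref{eq:linear} has $O(n^2)$ unknowns and $O(n^2)$ equations. It is thus solved in $O(n^6)$ operations, the same order as the system \eqref{eq:na}.
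\end{remark}

\section{Generic overcomplete models}\label{sec:over}

We now ask how many columns the mixing matrix can have. We consider
\begin{equation}\label{eq:model}
A_i=\sum_{j=1}^tU_jD_i^{(j)}V_j^T,\qquad D_i^{(j)}\in\R^{n_j\times n_j},\quad n_j\le d\le n,\quad N=\sum_{j=1}^tn_j,
\end{equation}
in three versions.
\begin{enumerate}
\item[(G)] The matrices $U_j\in\R^{n\times n_j}$, $V_j\in\R^{n'\times n_j}$ and $D_i^{(j)}$ are arbitrary, and $n\le n'$.
\item[(C)] $U_j=V_j$, and the $D_i^{(j)}$ are arbitrary.
\item[(S)] $U_j=V_j$, and the $D_i^{(j)}$ are symmetric.
\end{enumerate}
We regard $\cA$ as being of general type in (G) and (C), and of signed type with all $\sigma_i=1$ in (S). Put $s=d^2$ in the first two models and $s=d(d+1)/2$ in the third.

Let $\rho(k)$ be the largest rank of $K_p(\cD)$ over the sets $\cD$ of $k\times k$ matrices allowed by the model. By \eqref{eq:dual}, it is also the largest rank of $K_q(\cD)$, and padding by zeros shows that it is nondecreasing in $k$. If $k\le d$ and $m\ge s$, the sets whose members span all allowed $k\times k$ matrices are dense and form one orbit of $\GL_m(\R)$. By \eqref{eq:h}, each of them attains $\rho(k)$.

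\subsection{Two lemmas}

The first lemma shows that generic translates of small subspaces are independent until they nearly fill the ambient space. Its proof is the stationarity argument of Taveira Blomenhofer and Casarotti \cite[Lemma~3.2]{bc}, who trace it to \AA dlandsvik and Nenashev. We adapt it to subspaces of several kinds.

\begin{lemma}\label{lem:translate}
Let $\Gamma=\GL_n(\R)\times\GL_m(\R)$ act on $L=\R^n\otimes\Lambda^k$ in the natural way. Let $L_1,\dots,L_t$ be subspaces of $L$ of dimension at most $r$, where $r\ge1$, and assume that
\[
\sum_j\dim L_j\le\dim L-r^2 .
\]
Then $g_1L_1,\dots,g_tL_t$ are independent for some $g_1,\dots,g_t\in\Gamma$.
\end{lemma}

\begin{proof}
All group elements below are random and mutually independent, with independent standard normal entries. A \emph{random sum} is a sum $S$ of such translates of a finite list of the $L_l$, repetitions allowed. Its dimension is almost surely constant, being the rank of a matrix of polynomials. If the lemma fails, there is an index $j$ such that $gL_j$ almost surely meets $g_1L_1+\dots+g_{j-1}L_{j-1}$ nontrivially. For a random sum $S$, let $a(S)\le r$ be the almost sure value of $\dim(gL_j\cap S)$.

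We claim the following: if $a(S)\ge1$, and appending a new translate of any one member of the list leaves $a$ unchanged, then $S=L$ almost surely.

To see this, replace one translate in $S$ by an independent copy, and call the result $S_1$. Both $S$ and $S_1$ lie in the random sum that contains the old translate as well as the new one. The three sums meet $gL_j$ in the same dimension, so $gL_j\cap S=gL_j\cap S_1$ almost surely. Replacing the translates one after another, we obtain $gL_j\cap S'\subset S$ almost surely, where $S'$ is an independent copy of $S$. By Fubini's theorem, some fixed nonzero vector lies in $S$ almost surely. The vectors with this property form a subspace of $L$. This subspace is $\Gamma$-invariant, because multiplying all the random elements by a fixed element of $\Gamma$ does not change the null sets of their distribution. Since $L$ is an irreducible $\Gamma$-module, the subspace is $L$, and the claim follows.

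Now start from $S=g_1L_1+\dots+g_{j-1}L_{j-1}$, for which $a(S)\ge1$. As long as $S\ne L$, the claim lets us increase $a$ by appending one translate. After at most $r-1$ such steps we must reach $L$. Hence $\dim L\le\sum_l\dim L_l+(r-1)r$, which contradicts the hypothesis.
\end{proof}

The second lemma is the source of overcompleteness. It says that the middle Koszul flattenings of a block of order $k$ lose a fixed fraction of their rank when $m$ is large. Recall that $\gamma_k=4^{-k}\binom{2k}k$.

\begin{lemma}\label{lem:rank}
If $m=2p+2>k^2$, then
\[
\rho(k)\le k(1-\gamma_k)\,\frac{m+2}{m-k^2}\binom mp .
\]
\end{lemma}

\begin{proof}
It is enough to treat arbitrary $k\times k$ blocks. The maximal rank is then attained by the set that consists of the $k^2$ matrix units followed by $m-k^2$ zero matrices. Let $\Theta$ be the direct sum of all Koszul flattenings of the set of $k^2$ matrix units, and let $\theta_j$ be the rank of the $j$th one. Splitting off the last $m-k^2$ basis vectors of $\R^m$ gives
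\begin{equation}\label{eq:conv}
\rho(k)=\sum_j\theta_j\binom{m-k^2}{p-j}\le\rank\Theta\cdot\max_l\binom{m-k^2}{l}.
\end{equation}
The domain of $\Theta$ has dimension $k2^{k^2}$. Our main task is to prove that
\begin{equation}\label{eq:ker}
\dim\ker\Theta\ge k\gamma_k2^{k^2}.
\end{equation}

\emph{Step 1: a subspace of the kernel.}
We may complexify. Let $E=F=\mathbb{C}^k$, let $u_1,\dots,u_k$ be a basis of $F$, and let $\Omega$ be the exterior algebra of $F\otimes E$. Then
\[
\Theta:E\otimes\Omega\to F\otimes\Omega,\qquad x\otimes\omega\mapsto\sum_au_a\otimes\big((u_a\otimes x)\wedge\omega\big).
\]
This map commutes with $\GL(E)$, which acts trivially on $F$. The character of $\Omega$ is $\prod_{b=1}^k(1+x_b)^k$. Write $\Omega=\bigoplus_\lambda S_\lambda^{\oplus c_\lambda}$, where $S_\lambda$ is the irreducible module of highest weight $\lambda$. Only weights with $k\ge\lambda_1\ge\dots\ge\lambda_k\ge0$ occur. By Pieri's rule, $E\otimes S_\lambda$ contains $S_{\lambda^+}$, where $\lambda^+=(\lambda_1+1,\lambda_2,\dots,\lambda_k)$. If $\lambda_1=k$, then $S_{\lambda^+}$ does not occur in $F\otimes\Omega$. By Schur's lemma,
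\begin{equation}\label{eq:kappa}
\dim\ker\Theta\ge\kappa:=\sum_{\lambda_1=k}c_\lambda\dim S_{\lambda^+}.
\end{equation}

\emph{Step 2: evaluation of $\kappa$.}
Put $l_b=\lambda_b+k-b$, $\Delta(l)=\prod_{b<b'}(l_b-l_{b'})$ and $\Delta_0=\Delta(k-1,\dots,0)$. Let $f_c(x)=x^{k-c}(1+x)^k$ for $c=1,\dots,k$, and write $g[l]$ for the coefficient of $x^l$ in a polynomial $g$. By Weyl's character formula \cite{fh}, $c_\lambda$ is the coefficient of $x_1^{l_1}\cdots x_k^{l_k}$ in
\[
\det\big(x_b^{k-c}\big)_{c,b}\prod_b(1+x_b)^k=\det\big(f_c(x_b)\big)_{c,b}.
\]
Together with Weyl's dimension formula, this gives
\[
c_\lambda=\det\big(f_c[l_b]\big)_{c,b},\qquad \dim S_\lambda=\Delta(l)/\Delta_0 .
\]
For polynomials $g_1,\dots,g_k$ define
\[
[g_1,\dots,g_k]:=\det\Big(\sum_lg_c[l]\,l^{k-b}\Big)_{c,b}=\sum_{l_1>\dots>l_k\ge0}\det\big(g_c[l_b]\big)_{c,b}\,\Delta(l),
\]
where the second equality is the Cauchy--Binet formula. Then
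\[
[f_1,\dots,f_k]=\Delta_0\dim\Omega=\Delta_02^{k^2},\qquad [x^{2k},f_2,\dots,f_k]=\Delta_0\kappa .
\]
The second identity holds because $f_1$ is monic of degree $2k-1$, while $f_2,\dots,f_k$ have lower degree. Indeed, the minor of $(x^{2k},f_2,\dots,f_k)$ at $(2k,l_2,\dots,l_k)$ equals the minor of $(f_1,\dots,f_k)$ at $(2k-1,l_2,\dots,l_k)$, and its minors with $l_1\ne2k$ vanish.

The bracket is multilinear and alternating. It vanishes if one of its arguments $g$ is divisible by $(x-1)^k$, since then $\sum_lg[l]l^e=0$ for $0\le e<k$. By the Chinese remainder theorem, there is a polynomial $f$ of degree less than $2k$ with
\[
(x+1)^k\mid f,\qquad (x-1)^k\mid f-x^{2k}.
\]
It is a linear combination of $f_1,\dots,f_k$, in which the coefficient of $f_1$ is $f[2k-1]$. Replacing $x^{2k}$ by $f$ in the bracket, we find $\kappa=f[2k-1]\,2^{k^2}$. The number $f[2k-1]$ is the sum of the finite residues of $f(x)/(x^2-1)^k$, and this function has no pole at $-1$. Substituting $y=x^2$, we obtain
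\[
f[2k-1]=\Res_{x=1}\frac{x^{2k}}{(x^2-1)^k}=\frac12\Res_{y=1}\frac{y^{k-1/2}}{(y-1)^k}=\frac12\binom{k-1/2}{k-1}=k\gamma_k .
\]
In view of \eqref{eq:kappa}, this proves \eqref{eq:ker}.

\emph{Step 3: the binomial coefficients.}
Let $a=\lceil(m-k^2)/2\rceil$, so that $1\le a\le p+1$. The maximum in \eqref{eq:conv} equals $2^{m-k^2}\gamma_a$. Hence $\rho(k)\le k(1-\gamma_k)2^m\gamma_a$. The sequence $a\gamma_a$ is increasing, because $\gamma_{a+1}/\gamma_a=(2a+1)/(2a+2)$. Therefore
\[
2^m\gamma_a\le\frac{p+1}a\binom m{p+1}=\frac{p+2}a\binom mp\le\frac{m+2}{m-k^2}\binom mp . \qedhere
\]
\end{proof}

\subsection{Uniqueness and recovery}

\begin{theorem}\label{thm:generic}
Consider any of the models (G), (C), (S), with $m=2p+2\ge2s$ and
\begin{equation}\label{eq:count}
\sum_{j=1}^t\rho(n_j)\le n\binom mp-\rho(d)^2 .
\end{equation}
For generic values of the parameters, the terms $\cT_j=U_j\cD_jV_j^T$ have the following properties.
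\begin{enumerate}
\item[(a)] They form a $p$-additive decomposition, and $\sN_p(\cA)=\subspan\{\cT_1,\dots,\cT_t\}$.
\item[(b)] They are the unique solution to the level-$p$ problem, and Algorithm~\ref{alg} returns them with probability one.
\item[(c)] Every representation of $\cA$ in the same model and with the same block sizes has the same terms up to order.
\end{enumerate}
\end{theorem}

\begin{proof}
Generically, each $U_j$ and each $V_j$ has full column rank, and the members of each $\cD_j$ span all allowed matrices of order $n_j$. In particular, $K_p(\cD_j)$ and $K_q(\cD_j)$ have rank $\rho(n_j)$.

By \eqref{eq:UV}, the ranges of the $K_q(\cT_j)$ are independent if
\begin{equation}\label{eq:big}
\rank\big[(U_1\otimes I)K_q(\cD_1)\ \ \dots\ \ (U_t\otimes I)K_q(\cD_t)\big]=\sum_j\rho(n_j).
\end{equation}
The right-hand side is an upper bound for the rank, so \eqref{eq:big} is generic as soon as it holds for one choice of the $U_j$ and $\cD_j$. Start from any choice as in the first paragraph, and put $L_j=(U_j\otimes I)\range K_q(\cD_j)$. This is a subspace of dimension $\rho(n_j)\le\rho(d)$ in $\R^n\otimes\Lambda^{q+1}$, a space of dimension $n\binom mp$. By \eqref{eq:count} and Lemma~\ref{lem:translate}, some translates $(g_j\otimes\Lambda^{q+1}h_j)L_j$ are independent. By \eqref{eq:h}, the parameters $g_jU_j$ and $h_j\cdot\cD_j$ then satisfy \eqref{eq:big}.

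The same argument applies to $V_j$ and $\cD_j^T$. Each of the two conditions involves only one of the families $(U_j)$ and $(V_j)$, so both remain generic under the constraint $U_j=V_j$. By Lemma~\ref{lem:indep}, the decomposition is $p$-additive.

The members of each block span a space of dimension at most $s\le p+1=q$. So Lemma~\ref{lem:small} describes $\sH_p(\cD_j,\cD_k)$ through the system \eqref{eq:syl}.

For $j=k$, the system says that $DX=Y^TD$ for all allowed $D$. Taking $D=I$ gives $X=Y^T$. Then $X$ commutes with all symmetric matrices, and so it is scalar. Thus $\sH_p(\cD_j,\cD_j)=\R\cD_j$.

For $j\ne k$, the system has only the zero solution when $D_1^{(j)}=I$, $D_2^{(k)}=I$, and all other members of the two blocks vanish. Its coefficient matrix therefore has full column rank generically, and $\sH_p(\cD_j,\cD_k)=\{0\}$.

Lemma~\ref{lem:peirce} now gives $\sE_p(\cA)=\subspan\{\cT_j\}$, which proves (a). Nonzero orthogonal idempotents are linearly independent, so no $p$-additive decomposition has more than $t$ terms. Part (b) follows from Theorems~\ref{thm:uniq} and \ref{thm:alg}, and part (c) from Corollary~\ref{cor:absolute}.
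\end{proof}

\begin{remark}
For generic blocks, $p$-additivity is impossible if $\sum_j\rho(n_j)>n\binom mp$, since the right-hand side bounds the rank of $K_q(\cA)$. So \eqref{eq:count} describes the reach of level $p$ up to the term $\rho(d)^2$, which does not depend on $n$. The hypotheses of Corollary~\ref{cor:absolute} can be checked on the output of Algorithm~\ref{alg}. Thus uniqueness is also certified for the particular set $\cA$ at hand.
\end{remark}

Combining the theorem with Lemma~\ref{lem:rank} gives an explicit range.

\begin{corollary}\label{cor:range}
Fix $d\ge1$ and $0<\epsilon<1$. Let $m_0$ be the least even integer with $m_0\ge2(d^2+2)/\epsilon$. Consider any of the models (G), (C), (S), with $m\ge m_0$, $n\ge d^22^{m_0+1}/\epsilon$ and
\begin{equation}\label{eq:weights}
\sum_{j=1}^t(1-\gamma_{n_j})\,n_j\le(1-\epsilon)n .
\end{equation}
For generic parameters, the terms of \eqref{eq:model} are unique among all representations in the same model with the same block sizes. They can be computed from $\cA$, with probability one and without knowledge of the block sizes, in a number of operations polynomial in $n'$ and $m$. Condition \eqref{eq:weights} holds in particular if
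\[
N\le\frac{(1-\epsilon)n}{1-\gamma_d}.
\]
\end{corollary}

\begin{proof}
First let $m=m_0=2p+2$. Then $m\ge2d^2\ge2s$, and
\[
\frac{m-d^2}{m+2}\ge1-\frac\epsilon2,\qquad
\rho(d)^2\le d^2\binom mp^2\le\frac\epsilon2\,n\binom mp .
\]
By Lemma~\ref{lem:rank} and \eqref{eq:weights},
\[
\sum_j\rho(n_j)\le\frac{1-\epsilon}{1-\epsilon/2}\,n\binom mp\le\Big(1-\frac\epsilon2\Big)n\binom mp\le n\binom mp-\rho(d)^2 .
\]
So Theorem~\ref{thm:generic} applies, and Remark~\ref{rem:cost} bounds the cost.

Now let $m>m_0$, and apply the case just proved to the first $m_0$ matrices. This determines the ranges of the $U_j$ and the $V_j$. We claim that $\sum_jU_jX_jV_j^T=0$, with $X_j$ allowed by the model, implies that all $X_j$ vanish. Indeed, adding $\delta X_j$ to $D_1^{(j)}$ for every $j$ gives another representation of the first $m_0$ matrices, for each real $\delta$. By uniqueness, $\delta U_jX_jV_j^T$ takes only finitely many values, and so $X_j=0$. Hence the contribution of each term to each remaining matrix is determined by a linear system with a unique solution.

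Consider any other representation with the same block sizes. On the first $m_0$ matrices, its $j$th term agrees with $\cT_{\pi(j)}$ for some permutation $\pi$. Its $j$th factors have $n_j$ columns, and their ranges contain those of $U_{\pi(j)}$ and $V_{\pi(j)}$. Thus $n_{\pi(j)}\le n_j$ for all $j$. This forces equality of the sizes and of the ranges. By the claim, the terms agree on all $m$ matrices.

The last assertion holds because $\gamma_k$ decreases with $k$.
\end{proof}

\section{Examples}\label{sec:ex}

The first example can be checked by hand and separates level $1$ from level $0$.

\begin{example}
Let $v_1,\dots,v_4\in\R^3$ be such that any three of them are independent, and let $A_i=v_iv_i^T$. If $Z\in\sN(\cA)$, then every $v_i$ is an eigenvector of $Z^T$, so $Z$ is scalar. The classical problem therefore has only the trivial solution $t=1$.

Take $p=1$ and $q=2$. Let $\cT_j$ have $A_j$ in position $j$ and zero matrices elsewhere. The range of $K_2(\cT_j)$ is spanned by the vectors $v_j\otimes e_I$ with $|I|=3$ and $j\in I$. Each $e_I$ is paired with three independent vectors, so the four ranges are independent. By Lemma~\ref{lem:indep}, the decomposition is $1$-additive. Lemmas~\ref{lem:peirce} and \ref{lem:small} give $\sN_1(\cA)=\subspan\{\cT_1,\dots,\cT_4\}$. So level $1$ has a unique solution, with $N=4>n=3$.
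\end{example}

The second example shows that blocks of order two need only a few matrices.

\begin{example}\label{ex:six}
Take model (S) with $m=6$, $p=2$ and all $n_j=2$. A basis of the symmetric $2\times2$ matrices is a set of three matrices. Its three Koszul flattenings have sizes $6\times2$, $6\times6$ and $2\times6$. Counting as in \eqref{eq:conv},
\[
\rho(2)\le2\binom32+6\binom31+2\binom30=26,\qquad\text{while}\qquad\binom62=15 .
\]
So \eqref{eq:count} holds if $26t\le15n-676$, that is, if $N\le\frac{15}{13}n-52$. For instance, six symmetric matrices of order $1300$ determine $724$ generic blocks, with $N=1448$, and Algorithm~\ref{alg} recovers them.
\end{example}

The last example shows that the conditions of Theorem~\ref{thm:uniq} can fail in the overcomplete range.

\begin{example}
In Example~\ref{ex:six}, choose the parameters generically subject to $\cD_1=\cD_2$, and assume that $26t\le15n-52^2$. This allows $N>n$ when $n$ is large. Apply Lemma~\ref{lem:translate} with $L_1\oplus L_2$ treated as a single subspace of dimension at most $52$. As in the proof of Theorem~\ref{thm:generic}, the decomposition is $2$-additive, and $\cT_j\circ\sE_2(\cA)\circ\cT_j=\R\cT_j$ for every $j$. The $\cT_j$ are thus primitive idempotents of $\sE_2(\cA)$. By the Krull--Schmidt theorem no complete system has more than $t$ members, so they form a solution.

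Condition (4) fails, because $X=Y=I$ solves \eqref{eq:syl} for $(j,k)=(1,2)$. Accordingly, replacing $V_1$ and $V_2$ by $V_1\cos\theta+V_2\sin\theta$ and $V_2\cos\theta-V_1\sin\theta$ gives inequivalent solutions for all small $\theta\ne0$.
\end{example}

\section{Conclusion}\label{sec:concl}

We have embedded the null space $\sN(\cA)$ of Cai and Liu in a hierarchy of spaces $\sN_p(\cA)$, each defined by linear equations. At every level, the idempotents describe all decompositions with additive Koszul ranks, and a dimension identity is necessary and sufficient for the uniqueness of a decomposition with the most terms. This extends their theorem to the rectangular factorizations $A_i=UD_iV^T$ about which they asked, including the $p$-additive ones in which neither factor has full column rank. For generic blocks of order at most $d$, and for $m$ and $n$ large enough, the ratio $N/n$ can approach $1/(1-\gamma_d)$.

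Three limitations remain. All results concern exact data, and a perturbation analysis along the lines of \cite{caili} is still to be done. The loss $\rho(d)^2$ in \eqref{eq:count} is exponential in the level, so the generic range is overcomplete only for large $n$; the results of section~\ref{sec:exact} carry no such restriction. Finally, we do not claim that $1/(1-\gamma_d)$ is a limit for uniqueness itself, and we do not know whether a polynomial-time method can exceed it for generic blocks and bounded $m$.

\end{document}
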